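# Feature Attribution Is Either Unstable or Contextual

Claude

*Autonomous unpublished manuscript*

## Abstract

An attribution method reports how much a feature contributed to a prediction. This number should change little when the outputs of the model change little, and it should not change when the *other* features are re-encoded. The Shapley value has the first property and Integrated Gradients has the second. We prove that with $d\ge3$ features no complete, sensitive and linear method has both, and we find the exact asymptotic trade-off. Among models bounded by $1$ with slope at most $\Lambda$, let $S$ be the largest attribution, and let $K$ be the largest change in an attribution caused by rotating the other features. Every such method satisfies

$$\frac{K}{4(1-2/d)}+\frac{S}{2c_d\log\Lambda}\ge1-o(1)\qquad(\Lambda\to\infty),$$

uniformly in $d$, for an explicit constant $c_d<1$. The whole boundary is attained by mixing the Shapley value with a randomized path method. That method has $K=0$ and $S\le2\log\Lambda+4$ in every dimension, whereas Integrated Gradients has $S\ge\Lambda/2$.

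## 1 Introduction

Attribution scores are used to audit decisions, for instance to measure how much age contributed to a refused loan. Two defects can make such a score meaningless. The first is *instability*: a model with almost the same outputs receives a very different score. The second is *contextuality*: the score depends on how the remaining inputs happen to be written down.

The two standard axiomatic methods have one defect each. Integrated Gradients [20] can be changed substantially by a perturbation of arbitrarily small amplitude. The Shapley value [19] is stable, but it is contextual. Take $f(y)=y_1y_2(6y_3-5)$, the input $(1,1,1)$ and the baseline $0$. The first feature receives $-1/2$. If the other two features are stored as $(y_2\pm y_3)/\sqrt2$, it receives $+1/2$.

Taimeskhanov and Garreau [21] take stability as a first principle. They show that designing a stable linear method amounts to choosing a family of measures, and they propose to optimize this choice. One may hope that a good choice removes contextuality. We show that no choice improves on the Shapley value in the worst case, and we compute how much stability must be given up to do better. Our **main contributions** are the following.

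- We show that the axioms force every non-contextual method to be gradient-based (Th. 2.1).
- We construct a non-contextual method that is exponentially more stable than Integrated Gradients (Th. 3.1).
- We determine the optimal trade-off between instability and contextuality, with sharp constants (Th. 3.2).

Proofs are deferred to the appendix, apart from the warm-up in Section 3.1.

### 1.1 Related work

**Manipulation of explanations.** Gradient-based explanations can be altered by modifying the model while keeping its predictions [1, 11]. Removal-based explanations are Lipschitz with respect to the sup norm of the model, and the Shapley value has the smallest spectral norm among random-order values [15]. Hwang et al. [12] show empirically that SHAP can be manipulated by re-encoding a protected feature. Here the protected feature is left untouched, and the conclusion covers all methods that satisfy the axioms.

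**Axiomatic analysis.** Under a monotonicity axiom, additive methods are mixtures of path methods [9, 16]. Recent work combines coalitions with gradients through a Riesz representation [7], or selects paths by optimal transport [23]. Known impossibility theorems concern counterfactual behavior [4], recourse [8], and rankings under collinearity [5]. These results keep the coordinates fixed. Our construction uses two existing ingredients, Gaussian smoothing [18] and random paths [13].

**Mathematical background.** Non-contextuality is borrowed from the foundations of quantum mechanics [10, 14]. We use Gleason's theorem, and Lemma D.3 is a quantitative form of his spherical harmonic argument. The kernel in Th. 3.1 is that of a second-order Riesz transform, and logarithmic sup-norm bounds for such kernels are classical [2]. The new point is that no other method does better, even one that is allowed some contextuality.

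## 2 Limitations of existing methods

### 2.1 Axioms and encodings

Throughout, $d\ge3$ and the input space $\mathcal X$ is $[0,1]^d$ or $\mathbb R^d$. We fix an input $x$ and a baseline $x'\ne x$ in the interior of $\mathcal X$, and set $D=\|x-x'\|$. Let $\mathcal F$ be the space of smooth functions on $\mathcal X$ that are bounded together with each of their derivatives. A small model class only strengthens our lower bounds.

An *encoding* is an orthogonal matrix $B=(b_1,\dots,b_d)\in O(d)$. Its $j$-th feature is $b_j^\top y$. A method is a map $\phi:\mathcal F\times O(d)\to\mathbb R^d$. The usual way to obtain one is to explain $z\mapsto f(Bz)$ at $B^\top x$ with baseline $B^\top x'$. We also allow a different rule for each $B$.

**Definition 2.1 (Admissible method).** A method is *admissible* if it has the following properties for all $f$, $B$ and $j$.

- `Completeness`: $\sum_i\phi(f,B)_i=f(x)-f(x')$.
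- `Sensitivity`: if $\partial_{b_j}f\equiv0$, then $\phi(f,B)_j=0$.
- `Linearity`: $\phi(\cdot,B)$ is linear.
- `Regularity`: $\phi(f,\cdot)$ is Borel. Moreover, $\phi(f_k,B)\to0$ whenever $f_k$ vanishes on $\{\|y\|\le k\}$ and its derivatives of each order $\ge0$ are bounded uniformly in $k$.

The first three axioms are those studied in [20, 21]. The second half of `Regularity` forbids weight at infinity, and it is automatic on the cube.

**Definition 2.2 (Instability and contextuality).** For $\Lambda\ge1$, let $\mathcal F_\Lambda=\{f\in\mathcal F:\|f\|_\infty\le1,\ \mathrm{Lip}(f)\le\Lambda/D\}$. Define

$$S_\Lambda(\phi)=\sup|\phi(f,B)_j|,\qquad K_\Lambda(\phi)=\sup|\phi(f,B)_j-\phi(f,B')_j|.$$

The suprema run over $f\in\mathcal F_\Lambda$, all $j$, and all encodings with $b_j=b'_j$. A method is *non-contextual* if $\phi(f,B)_j=\phi(f,B')_j$ whenever $b_j=b'_j$.

The name "instability" comes from `Linearity`. If two $L$-Lipschitz models differ by at most $\varepsilon\le LD$, their attributions differ by at most $\varepsilon S_\Lambda$, where $\Lambda=2LD/\varepsilon$.

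**The Shapley value.** For a set $I$ of features, let $x^I=x'+\sum_{i\in I}b_ib_i^\top(x-x')$. Then

$$\mathrm{Sh}(f,B)_j=\frac1d\sum_{I\not\ni j}\binom{d-1}{|I|}^{-1}\big(f(x^{I\cup\{j\}})-f(x^I)\big).$$

This is defined for every $B$ when $\mathcal X$ contains the ball with diameter $[x',x]$. The weights sum to $1$, so $S_\Lambda\le2$. The terms with $|I|=0$ and $|I|=d-1$ depend only on $b_j$ and have total weight $2/d$. Hence $K_\Lambda\le4(1-2/d)$.

**Integrated Gradients.** The method

$$\mathrm{IG}(f,B)_j=b_j^\top(x-x')\int_0^1\partial_{b_j}f\big(x'+t(x-x')\big)\,dt$$

is non-contextual. Let $w$ be a unit vector orthogonal to $e=(x-x')/D$. Taking $f(y)=\sin(\Lambda w^\top(y-x')/D)$ and $b_j=(e+w)/\sqrt2$ shows that $S_\Lambda\ge\Lambda/2$.

### 2.2 What non-contextuality implies

In [21], the axioms are shown to force *Gradient×Input* up to a Taylor remainder. Adding non-contextuality gives an exact gradient formula.

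**Theorem 2.1 (Non-contextual methods are gradient-based).** *Let $\mathcal X=[0,1]^d$. Let $\phi$ be admissible and non-contextual, with $S_1(\phi)<\infty$. There is a vector field $v$ of compactly supported distributions such that $\operatorname{div}v=\delta_{x'}-\delta_x$ and*

$$\phi(f,B)_j=\langle b_j^\top v,\ \partial_{b_j}f\rangle\qquad\text{for all }f\in C^\infty(\mathbb R^d),\ B,\ j.$$

Thus **a non-contextual method integrates gradient times displacement along a flow from the baseline to the input.** Integrated Gradients concentrates this flow on a segment.

## 3 Our result: an exact trade-off

### 3.1 Warm-up: no choice of measures is non-contextual

Following [21], we call a method `FSC` if each $\phi(\cdot,B)$ is continuous for the sup norm.

**Proposition 3.1 (Stability excludes non-contextuality).** *No admissible method on $[0,1]^d$ is both `FSC` and non-contextual.*

*Proof.* Suppose there is one. By the Riesz–Markov theorem, $\phi(f,B)_j=\int f\,d\mu_j$ for a finite signed measure $\mu_j$ that depends only on $j$ and $b_j$. `Completeness` gives $\sum_j\mu_j=\delta_x-\delta_{x'}$. Let $\ell_i=x+\mathbb Rb_i$. By `Sensitivity`, the projection of $\mu_i$ along $b_i$ vanishes, so $\mu_i(\ell_i)=0$.

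Draw $B$ uniformly. The measures depend measurably on $B$ by `Regularity`. Given $b_j$, the measure $\mu_j$ charges only countably many punctured lines through $x$. For $i\ne j$, the vector $b_i$ is conditionally uniform on a sphere of dimension $d-2\ge1$. So almost surely $\mu_j(\ell_i\setminus\{x\})=0$ and $x'\notin\ell_i$ for all $i\ne j$.

`Completeness` now gives $\mu_i(\ell_i\setminus\{x\})=0$, and therefore $\mu_i(\{x\})=0$ for every $i$. But these numbers sum to $1$. ∎

### 3.2 A non-contextual method with logarithmic instability

Th. 2.1 suggests spreading the flow out as quickly as possible.

**Definition 3.1 (Fanned Gradients).** Let $W$ be a rotation-invariant random vector, and let $\gamma$ be the polygonal path $x'\to x'+W\to x+W\to x$. Set

$$\mathrm{Fan}(f,B)_j=\mathbb E\int\partial_{b_j}f(\gamma(t))\;b_j^\top\dot\gamma(t)\,dt .$$

On $\mathbb R^d$ we take $W\sim\mathcal N(0,D^2\mathrm{Id})$. On the cube, $W$ has a smooth density whose support is small enough to keep $\gamma$ inside.

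Let $\Theta$ be uniform on the unit sphere of $\mathbb R^d$, let $Z$ be a standard Gaussian vector, and put

$$c_d=\mathbb E\,|1-d\Theta_1^2| .$$

We have $c_3=4/(3\sqrt3)\approx0.77$. Write $Z=\|Z\|\Theta$. Jensen's inequality and the law of large numbers give $c_d\le c_\infty$ and $c_d\to c_\infty$, where $c_\infty=\mathbb E|1-Z_1^2|=\sqrt{8/(\pi e)}\approx0.97$.

**Theorem 3.1 (Stability of Fanned Gradients).** *Fanned Gradients is admissible and non-contextual, and $S_\Lambda(\mathrm{Fan})\le2c_d\log\Lambda+O(1)$. On $\mathbb R^d$, for all $\Lambda\ge1$ and $f\in\mathcal F_\Lambda$,*

$$\|\mathrm{Fan}(f,B)\|_\infty\le2c_d\log\Lambda+4,\qquad\|\mathrm{Fan}(f,B)\|_2\le2\sqrt2\log\Lambda+6 .$$

*The definition, the first three axioms and these bounds extend to Lipschitz models, such as ReLU networks.*

Consider two $L$-Lipschitz models at distance $\varepsilon\le LD$. Their Integrated Gradients can differ by $LD$, however small $\varepsilon$ is. **Their Fanned Gradients differ by at most $\varepsilon\,(2\log(2LD/\varepsilon)+4)$, in any dimension.**

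### 3.3 General case: the optimal trade-off

**Theorem 3.2 (Instability versus contextuality).**

*(i) There is a constant $C_d$ such that every admissible method satisfies, for all $\Lambda\ge16$,*

$$\frac{K_\Lambda(\phi)}{4(1-2/d)}+\frac{S_\Lambda(\phi)}{2c_d\log\Lambda}\ \ge\ 1-C_d\,\frac{\log\log\Lambda}{\log\Lambda}.\tag{1}$$

*(ii) For $3\le k\le d$, inequality (1) also holds with $k$ in place of $d$, even if $K_\Lambda$ only compares encodings that differ in at most $k-1$ columns. Consequently, the left side of (1) is at least $1-o(1)$ as $\Lambda\to\infty$, uniformly in $d$ and $\phi$.*

*(iii) Suppose that $\mathcal X$ contains the ball with diameter $[x',x]$. For each $t\in[0,1]$, the admissible method $t\,\mathrm{Sh}+(1-t)\,\mathrm{Fan}$ satisfies*

$$K_\Lambda\le4t(1-2/d),\qquad S_\Lambda\le2(1-t)c_d\log\Lambda+O(1).$$

So **the asymptotic Pareto frontier of all admissible methods is the segment from the Shapley value to Fanned Gradients.** No symmetry, positivity or path structure is assumed.

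The idea of the proof is as follows. `Completeness` and `Sensitivity` force a fixed amount of attribution across every length scale around $x$ and $x'$. Mass placed near the coordinate hyperplanes can serve all scales at once, but it moves when the other features are rotated. Mass that is invariant under these rotations must be paid for again at each of the $\log\Lambda$ scales.

**Remark 3.1.** Suppose `Completeness` refers to $\mathbb Ef(X')$, for a random baseline with $\|X'-x\|\ge D$ almost surely. The proof of (i) is unchanged up to inequality (8), which gives (1) with $c_d$ in place of $2c_d$. This covers a finite background sample that does not contain $x$.

## 4 Applications of the trade-off

### 4.1 Manipulating stable methods

**Corollary 4.1 (Re-encoding attack).** *Let $\mathcal X=[0,1]^d$. Let $\phi$ be admissible, and suppose that it extends linearly to continuous models with $|\phi(f,B)_j|\le C\|f\|_\infty$ for all $B,j$. Let $3\le k\le d$ and $\eta>0$. There are a ReLU network $f:\mathcal X\to[0,1]$, a feature $j$, and encodings $B,B'$ that share $b_j$ and differ in at most $k-1$ columns, such that*

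$$|\phi(f,B)_j-\phi(f,B')_j|\ge2(1-2/k)-\eta .$$

*For the Shapley value, this difference never exceeds $2(1-2/k)$.*

For a model that outputs probabilities, rotating just two other features can move a score by almost $2/3$. **In the worst case, every stable method is at least as easy to manipulate in this way as the Shapley value.**

### 4.2 Removing linearity

We can replace `Linearity` and `Sensitivity` by Young's `Marginality` [22]. It requires $\phi(g+f,B)_j=\phi(g,B)_j$ whenever $\partial_{b_j}f\equiv0$.

**Corollary 4.2 (Nonlinear methods).** *Let $\phi$ be any non-contextual method on $[0,1]^d$ that satisfies `Completeness` and `Marginality`. Then*

$$\sup_{g\in\mathcal F,\ f\in\mathcal F_\Lambda,\ B,\ j}|\phi(g+f,B)_j-\phi(g,B)_j|\ge(2c_d-o(1))\log\Lambda .$$

Fanned Gradients is therefore asymptotically optimal in this larger class too.

### 4.3 Attribution from noisy evaluations

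Let $\mathcal X=\mathbb R^d$. An auditor evaluates an unknown $f\in\mathcal F_1$ at $T$ adaptively chosen points, with independent $\mathcal N(0,1)$ noise. Let $\mathcal E_T(\phi)$ be the minimax expected absolute error in estimating $\phi(f,B)_j$, maximized over $B$ and $j$.

**Corollary 4.3 (Statistical cost).** *Every admissible non-contextual method has $\mathcal E_T\ge(c_d/4-o(1))\,T^{-1/2}\log T$. Fanned Gradients has $\mathcal E_T=O(T^{-1/2}\log T)$, uniformly in $d$. Integrated Gradients has $\mathcal E_T\ge1/4$ for every $T$.*

Sampling estimates the Shapley value at rate $T^{-1/2}$. Non-contextuality thus costs exactly one logarithm over this rate.

## 5 Conclusion

Under the usual axioms, the importance of a feature cannot be both stable in the model and independent of how the other features are encoded. We determined the exchange rate between the two defects and gave optimal methods in closed form.

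Our lower bound is asymptotic and worst-case, and the constant $C_d$ is not explicit. Fanned Gradients depends on a Euclidean metric, uses non-monotone paths, and has not been evaluated experimentally. A natural next question is the corresponding frontier when models are compared in mean square under the data distribution.

## A Appendix for Section 2

Gleason's theorem [10] states the following. If $d\ge3$ and a nonnegative function on the unit sphere of $\mathbb R^d$ has the same sum over every orthonormal basis, then it is a quadratic form. Adding a constant extends this to bounded functions.

**Proof of Theorem 2.1.** Write $\phi(f,B)_j=p_j(f,b_j)$. Exchanging columns $j$ and $k$ in `Completeness` shows that $p_j(f,\cdot)-p_k(f,\cdot)$ takes equal values at orthogonal vectors. Any two unit vectors have a common orthogonal unit vector, so this difference is constant. Hence each $p_j(f,\cdot)$ has the same sum over all orthonormal bases. It is bounded because $S_1<\infty$. By Gleason's theorem, $p_j(f,u)=u^\top A^{(j)}(f)u$, for symmetric matrices $A^{(j)}(f)$ that differ by multiples of the identity.

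The entries of $A^{(j)}$ are linear in $f$ and bounded for the $C^1$ norm on the cube. They are therefore compactly supported distributions, and are determined by their values on $e_\xi(y)=e^{i\xi^\top y}$. `Sensitivity` gives $u^\top A^{(j)}(e_\xi)u=0$ for $u\perp\xi$. So all the $A^{(j)}$ are equal to a single $A$.

Define $\langle v_j,h\rangle=A_{jj}(H)$, where $H$ is the antiderivative of $h$ in $y_j$ that vanishes at $y_j=0$. This is a compactly supported distribution. `Sensitivity` gives $A_{jj}(f)=\langle v_j,\partial_jf\rangle$.

For $j\ne k$, take $u$ proportional to $\xi_ke_j-\xi_je_k$, which is orthogonal to $\xi$. We obtain

$$2\xi_j\xi_kA_{jk}(e_\xi)=\xi_k^2A_{jj}(e_\xi)+\xi_j^2A_{kk}(e_\xi)=\xi_j\xi_k\big(\langle v_j,\partial_ke_\xi\rangle+\langle v_k,\partial_je_\xi\rangle\big).$$

By continuity in $\xi$, it follows that $2A_{jk}(f)=\langle v_j,\partial_kf\rangle+\langle v_k,\partial_jf\rangle$ for all $f$. This is the claimed formula. `Completeness` gives the divergence. ∎

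## B Appendix for Section 3

**Proof of Theorem 3.1.** Let $f$ be Lipschitz. Every point of $\gamma$ other than its endpoints has a density. So almost surely $f$ is differentiable at almost every point of $\gamma$, and the chain rule gives `Completeness`. The other axioms and non-contextuality follow from the formula and dominated convergence.

Now suppose $\|f\|_\infty\le1$ and $\mathrm{Lip}(f)\le\Lambda/D$. Work in the coordinates $B$, and write $W=\|W\|\Theta$ with independent factors. Then

$$\mathrm{Fan}(f,B)_j=\mathcal R_j(x)-\mathcal R_j(x')+(x_j-x_j')\int_0^1\mathbb E\,\partial_jf\big(x'+t(x-x')+W\big)\,dt,\tag{2}$$

where

$$\mathcal R_j(y)=-\mathbb E\int_0^{\|W\|}\Theta_j\,\partial_jf(y+t\Theta)\,dt .$$

Let $p$ be the density of $W$. Integrating by parts bounds the last term of (2) by $D\|\partial_1p\|_{L^1}$.

Split $\mathcal R_j$ at $t=\|W\|/\Lambda$. The inner part is at most $\mathbb E|W_1|/D$ in absolute value. For the outer part, we use $\partial_j(z_j\|z\|^{-d})=(1-dz_j^2/\|z\|^2)\|z\|^{-d}$. The divergence theorem on $\{r<\|z\|<s\}$ gives

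$$-\int_r^s\mathbb E[\Theta_j\partial_jf(y+t\Theta)]\,dt=\int_r^s\mathbb E[(1-d\Theta_j^2)f(y+t\Theta)]\frac{dt}t+\mathbb E\big[\Theta_j^2\big(f(y+r\Theta)-f(y+s\Theta)\big)\big].\tag{3}$$

For $s/r=\Lambda$, this is at most $c_d\log\Lambda+2/d$ in absolute value. Altogether,

$$|\mathrm{Fan}(f,B)_j|\le2c_d\log\Lambda+\frac4d+\frac{2\,\mathbb E|W_1|}D+D\|\partial_1p\|_{L^1}.$$

In the Gaussian case, the last three terms sum to $4/d+3\sqrt{2/\pi}<4$.

For the Euclidean bound, estimate $\sum_ja_j\mathrm{Fan}(f,B)_j$ in the same way, for a unit vector $a$. The last term of (2) contributes at most $\sqrt{2/\pi}$. At each of $x$ and $x'$, the inner part contributes at most $\mathbb E(\sum_ja_j^2W_j^2)^{1/2}/D\le1$, and the boundary terms at most $2/\sqrt d$. The coefficient of $\log\Lambda$ at each point is

$$\mathbb E\Big|\sum_ja_j(1-d\Theta_j^2)\Big|\le\mathbb E\Big|\sum_ja_j(1-Z_j^2)\Big|\le\sqrt2 .$$

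Finally, $\sqrt{2/\pi}+2+4/\sqrt3<6$. ∎

## C Appendix for Section 4

**Proof of Corollary 4.1.** Since $S_\Lambda\le C$, letting $\Lambda\to\infty$ in Th. 3.2(ii) gives a smooth $g$ with $|g|\le1$ and a gap of at least $4(1-2/k)-\eta$. Constants receive no attribution, so $(1+g)/2$ has half of this gap. Approximate $(1+g)/2$ uniformly by piecewise affine interpolation. The interpolant takes values in $[0,1]$ and is a ReLU network [17].

For the Shapley value, suppose $B$ and $B'$ agree outside a set $J\not\ni j$ of $k-1$ columns. The terms with $J\subset I$ or $J\cap I=\emptyset$ coincide, and their total weight is $2/k$. Every other increment lies in $[-1,1]$. ∎

**Proof of Corollary 4.2.** We use the standard linearization by an invariant mean [3, Ch. 7]. Assume that the supremum $S^*$ is finite. The abelian group $\mathcal F$ has a translation-invariant mean on its bounded functions. Each $f\in\mathcal F$ is an integer multiple of an element of $\mathcal F_\Lambda$, so $g\mapsto\phi(g+f,B)-\phi(g,B)$ is bounded. Let $\psi(f,B)$ be its mean.

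By invariance, $\psi$ is additive in $f$. Its coordinates are bounded by $S^*$ on $\mathcal F_\Lambda$, so it is linear. It inherits `Completeness` and non-contextuality, and `Marginality` gives `Sensitivity`. The first paragraph of the proof of Th. 2.1 uses no measurability, and it shows that $\psi(f,\cdot)$ is continuous. So $\psi$ is admissible, and (1) applies with $K_\Lambda(\psi)=0$. ∎

**Proof of Corollary 4.3.** For $f\in\mathcal F_{2\sqrt T}$, the models $\pm f/(2\sqrt T)$ lie in $\mathcal F_1$. The two laws of the observations have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two-point bound gives $\mathcal E_T\ge S_{2\sqrt T}/(4\sqrt T)$, and both lower bounds follow.

For the upper bound, let $f\in\mathcal F_1$ and split $\mathcal R_j$ at $\|W\|/\sqrt T$. The inner parts total at most $2/\sqrt T$. By (2) and (3), the rest is the integral of $f$ against a known signed measure of total variation at most $\log T+3$. Sampling $T$ points from its normalized absolute value estimates this integral with expected error at most $\sqrt2(\log T+3)/\sqrt T$. ∎

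## D Proof of the main result

Part (iii) of Th. 3.2 follows from Section 2.1 and Th. 3.1. We prove (i), and then deduce (ii).

A method on the cube defines one on $\mathbb R^d$ by restricting the model, and this does not increase $S_\Lambda$ or $K_\Lambda$. So we take $\mathcal X=\mathbb R^d$, and rescale so that $D=1$. Write $S=S_\Lambda$, $K=K_\Lambda$ and

$$\beta=2(1-2/d).$$

We may assume $K\le4$ and $S\le2c_d\log\Lambda$, since otherwise (1) is immediate. By enlarging $C_d$, we may also assume that $\Lambda$ is large. Below, $C$ denotes constants that depend only on $d$, and all test functions are bounded and Borel.

### D.1 Reduction to a single density

Fix a smooth radial probability density $\rho_1$ supported in the unit ball. Let $r_0=\|\nabla\rho_1\|_{L^1}/\Lambda$ and $\rho=r_0^{-d}\rho_1(\cdot/r_0)$. If $|F|\le1$, then $F*\rho\in\mathcal F_\Lambda$. Put

$$m_{B,j}(z)=\phi(\rho(\cdot-z),B)_j .$$

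The functional $\phi(\cdot,B)_j$ is bounded for the $C^1$ norm. So $m_{B,j}(z)$ is continuous in $z$. It is also Borel in $B$, hence jointly measurable. For compactly supported $F$, the functional commutes with the Bochner integral $F*\rho=\int F(z)\rho(\cdot-z)\,dz$, which gives

$$\phi(F*\rho,B)_j=\int F\,m_{B,j}.$$

It follows that $\|m_{B,j}\|_{L^1}\le S$, and that $\|m_{B,j}-m_{B',j}\|_{L^1}\le K$ when $b_j=b_j'$. By `Regularity`, the identity extends to all bounded $F$. By `Completeness`, $\sum_jm_{B,j}=\rho(\cdot-x)-\rho(\cdot-x')$.

Let $\Pi_j$ exchange coordinates $1$ and $j$, with $\Pi_1=\mathrm{Id}$. For $B$ uniform in $O(d)$, define

$$n(y)=\frac1d\sum_j\mathbb E_B\,m_{B\Pi_j,\,j}(x+By),\qquad M(z)=\frac1d\sum_j\mathbb E_B|m_{B,j}(z)| .$$

Then $\int M\le S$. Let $Y=\Theta+V$, where $V$ has density $\rho$ and is independent of $\Theta$. The vector $Y$ is rotation-invariant, and $\|Y\|\ge1/2$.

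**Lemma D.1 (Averaged axioms).**

*(a) If $R\in O(d)$ fixes $e_1$, then $\|n-n\circ R\|_{L^1}\le K$.*

*(b) If $F$ does not depend on $y_1$, then $\int Fn=0$.*

*(c) If $F$ is invariant under permutations of the coordinates, then $\int Fn=\frac1d\big(\mathbb EF(V)-\mathbb EF(Y)\big)$.*

*(d) If $\alpha\ge0$, then $\int\alpha(\|y\|)|n(y)|\,dy\le\int\alpha(\|z-x\|)M(z)\,dz$.*

*Proof.* (a) Replace $B$ by $BR^{-1}$ in the formula for $n(Ry)$. The matrices $B\Pi_j$ and $BR^{-1}\Pi_j$ have the same $j$-th column $Be_1$.

(b) The function $z\mapsto F(B^\top(z-x))$ is constant along this column, and so is its convolution with $\rho$. Apply `Sensitivity`.

(c) In the $j$-th term, replace $B$ by $B\Pi_j$ and $y$ by $\Pi_jy$. This gives $\int Fn=\frac1d\mathbb E_B\int F(y)\sum_jm_{B,j}(x+By)\,dy$. Apply `Completeness`.

(d) Use the triangle inequality and substitute $z=x+By$. ∎

From now on, $\bar F=\mathbb E_R[F\circ R]$, where $R$ is uniform among the orthogonal matrices fixing $e_1$. We have $\int\bar Fn=\int F\bar n$. By (a), $\|n-\bar n\|_{L^1}\le K$.

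### D.2 A test function for every scale

For $r>0$, define

$$G_r(y)=\big(\mathbf 1_{|y_1|\le r}-\mathbf 1_{|y_1|>r}\big)\,\mathbf 1\Big\{\min_{j\ge2}|y_j|\le r<\max_{j\ge2}|y_j|\Big\}.$$

Let $k_r(y)=\#\{j:|y_j|>r\}$ and $\Psi_r=2\max(1,\min(k_r,d-1))$.

The sum $G_r+\Psi_r$ does not depend on $y_1$. Indeed, suppose that exactly $k$ of $|y_2|,\dots,|y_d|$ exceed $r$. The sum then equals $2$ if $k=0$, equals $2k+1$ if $1\le k\le d-2$, and equals $2(d-1)$ if $k=d-1$.

For $r\ge r_0$ we have $\Psi_r(V)=2$. Also, $\Psi_r(Y)=2(d-1)$ outside the event $\min_j|Y_j|\le r$, which has probability at most $Cr$. Lemma D.1(b,c) therefore gives

$$\int G_rn=-\int\Psi_rn=\frac{\mathbb E\Psi_r(Y)-2}d\ge\beta-Cr .$$

Set $r_1=1/\log\Lambda$ and $N=\log(r_1/r_0)$, and average over scales:

$$G=\frac1N\int_{r_0}^{r_1}G_r\,\frac{dr}r,\qquad\int Gn\ge\beta-\frac CN .\tag{4}$$

Let $\Gamma=|G|$, so that $0\le\Gamma\le1$. This function vanishes on the first axis. Elsewhere,

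$$N\Gamma(y)\le\log\frac{\max_{j\ge2}|y_j|}{\min_{j\ge2}|y_j|}.$$

The right side is scale-invariant and integrable on the unit sphere of $\mathbb R^{d-1}$. Hence

$$|\bar G|\le\bar\Gamma\le C/N .\tag{5}$$

We will bound $\int(G-\bar G)n$ using $K$, and $\int\bar Gn$ using $S$.

### D.3 The part controlled by contextuality

**Lemma D.2.** *We have $\int(G-\bar G)\,n\le K/2+C/N$.*

*Proof.* Let $\tau=n-\bar n$, so that $\tau-\tau\circ R=n-n\circ R$. Since $|\Gamma-\Gamma\circ R|\le1$, Lemma D.1(a) gives

$$K\ge\int(\Gamma-\Gamma\circ R)\,(|\tau|-|\tau|\circ R).$$

Expanding and averaging over $R$ yields $K\ge2\int\Gamma|\tau|-2\int\bar\Gamma|\tau|$. By (5), the last integral is at most $CK/N$. Finally, $\int(G-\bar G)n=\int G\tau\le\int\Gamma|\tau|$. ∎

### D.4 The part controlled by instability

Let $q(\theta)=1-d\theta_1^2$. The next lemma says that, up to a bounded error, $\bar n$ detects only this one even harmonic on each sphere.

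**Lemma D.3 (Approximate Gleason theorem).** *Suppose that $h(y)$ depends only on $\|y\|$ and $|y_1|$, and that $\mathbb E[h(t\Theta)q(\Theta)]=0$ for every $t>0$. Then $|\int hn|\le C\|h\|_\infty$.*

*Proof.* Consider functions $g$ on the sphere that depend only on $|\theta_1|$, and set $\mathcal Tg=\overline{g\circ\Pi_2}$. This operator is a contraction in $L^2$ and in the sup norm.

We recall standard facts about spherical harmonics [6]. These functions have an orthogonal basis of zonal harmonics $P_{2l}(\theta_1)$, $l\ge0$, with $P_{2l}(1)=1$. The harmonic $P_2$ is proportional to $q$. After normalization in $L^2$, the $l$-th harmonic has sup norm at most $C(1+l)^{(d-2)/2}$. Moreover,

$$\lambda_l:=P_{2l}(0)=(-1)^l\prod_{i=1}^l\frac{2i-1}{2i+d-3},\qquad|\lambda_l|\le C(1+l)^{-(d-2)/2}.$$

The function $\mathcal TP_{2l}$ is a zonal harmonic of degree $2l$ that equals $\lambda_l$ at $e_1$. So $\mathcal TP_{2l}=\lambda_lP_{2l}$. Since $\sum_l\lambda_l^6(1+l)^{d-2}<\infty$, the Cauchy–Schwarz inequality shows that $\mathcal T^3$ maps $L^2$ boundedly into the continuous functions.

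Let $U=-(d-1)\mathcal T$. Its eigenvalue is $-(d-1)$ for $l=0$ and $1$ for $l=1$. For $l\ge2$ it has modulus at most $3/(d+1)\le3/4$. So $\mathrm{Id}-U$ has a bounded inverse on the orthogonal complement of $q$. On each sphere $\|y\|=t$, set

$$g=h+Uh+U^2h+U^3(\mathrm{Id}-U)^{-1}h .$$

Then $\|g\|_\infty\le C\|h\|_\infty$, and $g+(d-1)\mathcal Tg=h$ almost everywhere. The last term in $g$ is a uniformly convergent series with coefficients Borel in $t$, so $g$ is Borel on $\mathbb R^d$.

The function $Q=\sum_jg\circ\Pi_j$ is permutation-invariant, and $\bar Q=g+(d-1)\mathcal Tg$. By Lemma D.1(a,c),

$$\Big|\int hn\Big|=\Big|\int Q\bar n\Big|\le\Big|\int Qn\Big|+K\|Q\|_\infty\le\Big(\frac2d+K\Big)\|Q\|_\infty\le C\|h\|_\infty .\qquad∎$$

It remains to compute the component of $G$ along $q$.

**Lemma D.4.** *The function $\alpha(t)=N\,\mathbb E[G(t\Theta)q(\Theta)]$ satisfies $0\le\alpha(t)\le\min(\beta,\,Cr_1/t)$.*

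*Proof.* Let $w(r)=\mathbb E[G_r(\Theta)q(\Theta)]$, so that $\alpha(t)=\int_{r_0/t}^{r_1/t}w(r)\,dr/r$. It suffices to prove

$$0\le w(r)\le Cr,\qquad\int_0^\infty w(r)\frac{dr}r=\beta .\tag{6}$$

The upper bound holds because $G_r(\Theta)\ne0$ requires $\min_{j\ge2}|\Theta_j|\le r$.

For the lower bound, exchangeability gives $d\,w(r)=\mathbb E\sum_jG_r(\Pi_j\Theta)(1-d\Theta_j^2)$. Call $j$ *small* if $|\Theta_j|\le r$, and *large* otherwise. The factor $G_r(\Pi_j\Theta)$ takes a single nonnegative value on the small indices and a single nonpositive value on the large ones. The numbers $1-d\Theta_j^2$ sum to zero and decrease with $|\Theta_j|$. Their sum is therefore nonnegative over the small indices and nonpositive over the large ones. Hence $w\ge0$.

Finally, the function $\int_0^\infty G_r\,dr/r$ is scale-invariant, and $\mathbb E\|Z\|^2=d$. So in the integral in (6) we may replace $G_r(\Theta)q(\Theta)$ by $G_r(Z)(1-Z_1^2)$. Let $p(r)=\mathbb P(|Z_1|>r)$. Gaussian integration by parts gives

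$$\mathbb E\big[(1-Z_1^2)(\mathbf 1_{|Z_1|\le r}-\mathbf 1_{|Z_1|>r})\big]=-2r\,p'(r).$$

By independence of the coordinates of $Z$,

$$\int_0^\infty w(r)\frac{dr}r=2\int_0^1\big(1-p^{d-1}-(1-p)^{d-1}\big)\,dp=\beta .\qquad∎$$

Now take

$$h(y)=N\bar G(y)-\frac{\alpha(\|y\|)}{c_d}\,\operatorname{sign}q(y/\|y\|).$$

By (5) and Lemma D.4, $\|h\|_\infty\le C$. The function $h$ depends only on $\|y\|$ and $|y_1|$. It is orthogonal to $q$ on every sphere, because $\bar q=q$ and $\mathbb E|q(\Theta)|=c_d$. Lemmas D.3 and D.1(d) give

$$\int\bar Gn\le\frac1{c_dN}\int\alpha(\|z-x\|)M(z)\,dz+\frac CN .\tag{7}$$

### D.5 Proof of Theorem 3.2(i)

Combining (4), Lemma D.2 and (7), we get

$$\beta\le\frac K2+\frac1{c_dN}\int\alpha(\|z-x\|)M(z)\,dz+\frac CN .\tag{8}$$

The method $-\phi$ is admissible with $x$ and $x'$ exchanged, and it has the same $K$ and $M$. So (8) also holds with $x'$ in place of $x$.

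Every $z$ is at distance at least $1/2$ from $x$ or from $x'$. By Lemma D.4,

$$\alpha(\|z-x\|)+\alpha(\|z-x'\|)\le\beta+Cr_1 .$$

Average the two versions of (8), use $\int M\le S$, and divide by $\beta$:

$$1\le\frac K{2\beta}+\frac{(1+Cr_1)\,S}{2c_dN}+\frac CN .$$

Here $2\beta=4(1-2/d)$, $r_1=1/\log\Lambda$ and $N=\log\Lambda-\log\log\Lambda+O(1)$. Since $S\le2c_d\log\Lambda$, inequality (1) follows. ∎

### D.6 Proof of Theorem 3.2(ii)

Choose $B_0\in O(d)$ whose first $k$ columns span a space containing $x-x'$. Let $P$ be the $k\times d$ matrix with these columns as its rows. For models $f$ on $\mathbb R^k$ and $A\in O(k)$, set

$$\tilde\phi(f,A)_j=\phi\big(f\circ P,\ B_0\operatorname{diag}(A,\mathrm{Id})\big)_j,\qquad j\le k .$$

By `Sensitivity`, the other $d-k$ features receive zero. So $\tilde\phi$ is admissible for the input $Px$ and the baseline $Px'$, which are at distance $D$. We have $S_\Lambda(\tilde\phi)\le S_\Lambda(\phi)$, and $K_\Lambda(\tilde\phi)$ only compares encodings that differ in at most $k-1$ columns. Applying (i) to $\tilde\phi$ proves the first claim.

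For the uniformity, fix $\eta>0$. Choose $k$ with $1-2/k\ge1-\eta$ and $c_k\ge(1-\eta)c_\infty$. For every $d\ge k$, the left side of (1) is then at least

$$(1-\eta)\Big(1-C_k\frac{\log\log\Lambda}{\log\Lambda}\Big).$$

The finitely many dimensions $d<k$ are covered by (i). ∎
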